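\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\hs}{\mathfrak h_\star}
\newcommand{\nrm}[1]{\|#1\|_\infty}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{The Bellman Equation That Constant-Step Q-Learning Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the deterministic table around which the last iterate of
asynchronous Q-learning concentrates. The step size $\eta$ is constant, the
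data form one trajectory with uniformly random actions, and the transition
laws of two actions at a state differ by at most $\rho$ in $\ell^1$. The table
is the fixed point of a lookahead Bellman operator, in which the controller
sees weighted sample outcomes before choosing an action. For effective horizon
$H$, the last iterate is within a fraction
\[
 \widetilde O\bigl((\rho+\sqrt\eta+H^{-1})^{1/4}\bigr)
\]
of the overestimation scale from this fixed point. No condition links the step
size to a mixing or hitting time. As a consequence, we obtain the
continuous-time limits of standard Q-learning. For a controlled diffusion with
$\eta H\to\kappa$, the normalized table converges uniformly to the solution of
a Hamilton--Jacobi--Bellman equation whose Hamiltonian is smoothed by Gaussian
noise of size $\sqrt{\kappa/2}\,|\nabla u|$. This is the true value at
$\kappa=0$. At $\kappa=\infty$, every state is assigned the largest reward.
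Controlled jump processes have a non-Gaussian limit. The proof rests on a
deterministic inequality that averages temporal-difference updates along an
arbitrary path. Two examples show that neither small $\rho$ nor uniform
behavior can be dropped.
\end{abstract}

\section{Introduction}
A constant step size keeps the entries of a Q-table noisy. The maximum over
actions converts this noise into overestimation, and the Bellman backup
accumulates the overestimation over the effective horizon
$H=(1-\gamma)^{-1}$. \citet{peng2026q} bounds the effect by trapping the table
between two deterministic envelopes. The upper one solves the optimal Bellman
equation with a bonus of order $\sqrt\eta$ times the standard deviation of the
target. The result is an error bound $\widetilde O(\sqrt{\eta H^3})$.

That envelope is a proof device. We ask whether there is a perturbed Bellman
equation that the table actually solves, to an accuracy finer than the
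overestimation itself.

We find this equation for problems in which one action has little influence
on the next state. They include fine time discretizations of systems with
controlled drift or jump rates, and the hard instance of \citet{li2024q} used
by \citet{peng2026q}. The equation is $V=\T_\eta V$, where
\begin{equation}\label{eq:operator}
 (\T_\eta v)(s)=\E\max_{a}\sum_{j\ge0}\eta(1-\eta)^j
              \bigl[R_j^a+\gamma v(S_j^a)\bigr]
\end{equation}
and the $(R_j^a,S_j^a)$ are independent sample transitions from $(s,a)$.
Its solution $V_\eta$ is the optimal value for a controller with advance
information. This controller is shown a list of outcomes for each action.
After it chooses, the $j$th outcome on the chosen list occurs with probability
$\eta(1-\eta)^j$. Theorem~\ref{thm:main} shows that the last iterate of
Q-learning, without averaging, finds this controller's value.

The theorem remains informative when $V_\eta-V^*$ has order $H$, where the
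overestimation changes the noise that produces it. For a discretized diffusion
$dX=\beta_a(X)\,dt+dW$ with rewards $r_a$ and $\eta H\to\kappa$, we prove that
$Q_t/H$ converges to the solution of
\begin{equation}\label{eq:hjb}
 u=\tfrac12\Delta u+\E\max_a\Bigl[r_a+\beta_a\cdot\nabla u
                   +\sqrt{\kappa/2}\,|\nabla u|\,N_a\Bigr],
\end{equation}
where the $N_a$ are independent standard Gaussians. This gives a sharp
threshold: unless the true value is constant, Q-learning is consistent exactly
when $\eta H\to0$. Below the threshold, the theorem gives the leading constant
of the error in a two-state example.

Equation~\eqref{eq:operator} describes the mean of the maximum when the values
in the targets are frozen. The difficulty is to unfreeze them. The
fluctuations of the maximum are as large as its bias, they are correlated
with the trajectory, and different states experience them on different
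clocks. We show that the trajectory averages them out for a deterministic
reason: the state read at one update is the state written at the next.

\subsection{Related work}
Overestimation was explained by \citet{thrun1993} through a model with
independent errors; see also \citet{hasselt2010}. \citet{ren2021} study fixed
points of the expected backup under postulated noise. At $\eta=1$,
\eqref{eq:operator} is a one-step lookahead operator of the kind studied by
\citet{merlis2024}. Our contribution is the proof that the standard online
recursion tracks such a fixed point, with its noise determined
self-consistently.

The closest exact results hold the model fixed and let $\eta\to0$.
\citet{zhang2024q} obtain a bias linear in $\eta$ when the optimal policy is
unique, for steps $\eta\lesssim(\mumin/H)^2$. \citet{zhang2024prelimit} show
that ties produce a bias of order $\sqrt\eta$, and \citet{zhang2026} study the
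small-step stationary law under Markovian noise. Here $\eta H$ may be bounded
away from zero or diverge, and the number of states may grow.

\citet{baird1994} and \citet{tallec2019} observe that action gaps vanish under
fine time discretization, and propose other algorithms. The latter paper also
argues for step sizes proportional to the time step, which is our critical
scaling. We are not aware of an earlier derivation of \eqref{eq:hjb}.

\subsection{Relation to the envelope analysis}
We take three tools from \citet{peng2026q}: concentration of fixed targets on
visit clocks, comparison through the monotonicity of the update, and an
occupancy lemma. Monotone comparisons also appear in \citet{wainwright2019}.
A fixed envelope has to dominate the noise at every time, so it cannot resolve
the average effect of that noise. Our comparison table moves with the noise.
Its construction borrows the discounted corrector and the perturbed test
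function of homogenization theory \citep{evans1992}.

\begin{table}[t]
\centering\small
\caption{Descriptions of the constant-step Q-table after its transient.}
\begin{tabular}{@{}lll@{}}
\toprule
Source & Regime & Conclusion\\
\midrule
\citet{peng2026q} & any model, $\eta\lesssim H^{-3}$
 & error $\widetilde O(\sqrt{\eta H^3})$\\
\citet{zhang2024q} & fixed model, no ties, $\eta\to0$ & bias linear in $\eta$\\
\citet{zhang2024prelimit} & fixed model, ties, $\eta\to0$
 & bias of order $\sqrt\eta$\\
This paper & uniform behavior, $\rho,\eta,H^{-1}$ small
 & last iterate tracks $V_\eta$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Sections~\ref{sec:setup} and~\ref{sec:results} give the model and results.
Section~\ref{sec:frozen} treats frozen targets, and
Section~\ref{sec:averaging} constructs the corrector.
Section~\ref{sec:scope} contains the exact constant and the counterexamples.
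The appendices assemble the main theorem and derive the scaling limits.

\section{Problem Formulation}\label{sec:setup}
Consider a finite MDP with states $\mathcal S$, action sets $\mathcal A(s)$,
and $d\ge2$ state--action pairs. Given the past and $X_t=(S_t,A_t)=x$, the pair
$(R_t,S_{t+1})\in[0,1]\times\mathcal S$ has a law depending only on $x$, with
reward mean $r(x)$ and state marginal $P(\cdot\mid x)$. Each action $A_t$ is
drawn uniformly from $\mathcal A(S_t)$. We assume that $(X_t)$ is irreducible.
Its smallest stationary probability is $\mumin$, and $\hs$ is the largest mean
hitting time of its time reversal.

Starting from any state and any $Q_0\in[0,H]^d$, Q-learning performs
\begin{equation}\label{eq:update}
 Q_{t+1}(X_t)=(1-\eta)Q_t(X_t)
     +\eta\Bigl[R_t+\gamma\max_aQ_t(S_{t+1},a)\Bigr].
\end{equation}
In every recursion, entries that are not displayed stay unchanged. The table
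remains in $[0,H]^d$. Define
\[
 \rho=\max_{s,a,a'}\|P(\cdot\mid s,a)-P(\cdot\mid s,a')\|_1,
 \qquad \theta=\rho+\sqrt\eta+H^{-1}.
\]

For $v:\mathcal S\to[0,H]$, let
$q_v(x)=r(x)+\gamma\sum_{s'}P(s'\mid x)v(s')$. The centered target at $x$ is
$R_t+\gamma v(S_{t+1})-q_v(x)$, conditionally on $X_t=x$. Let $\sigma_v$ be its
standard deviation and $B_v$ its essential supremum norm, each maximized over
$x$. The noise level of a table entry is measured by
\[
 \nu(v)=\sqrt\eta\,\sigma_v+\eta B_v .
\]

The operator $\T_\eta$ is a monotone $\gamma$-contraction of
$[0,H]^{\mathcal S}$. Let $V_\eta$ be its fixed point, and put
$Q_\eta=q_{V_\eta}$. The inequalities of Jensen and Bernstein give
$0\le\T_\eta v-\max_aq_v(\cdot,a)\le C\nu(v)\log d$, and hence
\begin{equation}\label{eq:scale}
 0\le Q_\eta-Q^*\le CH\nu(V_\eta)\log d .
\end{equation}
We call $H\nu(V_\eta)$ the overestimation scale. The letters $c,C$ denote
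positive numerical constants. In the scaling limits they may also depend on the
fixed continuous-time model. The notation $\widetilde O$ hides logarithms.

\section{Main Results}\label{sec:results}
\subsection{Concentration around the lookahead value}

\begin{theorem}[Last iterate]\label{thm:main}
Suppose $\theta\le1/2$. Let $0<\delta<1$, and let the integer $T$ satisfy
\begin{equation}\label{eq:samples}
 T\ge CHL\left(\frac1{\eta\mumin}+\hs L\right),
 \qquad L=\log\frac{10dH(T+1)}{\delta\eta}.
\end{equation}
Then, for each $t\ge T$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
 \nrm{Q_t-Q_\eta}\le CH\nu(V_\eta)\,\theta^{1/4}L^4+T^{-1}.
\end{equation}
More generally, fix $v:\mathcal S\to[0,H]$ and put
$\varepsilon_v=CH\nu(v)\theta^{1/4}L^4+T^{-1}$. For each $t\ge T$, with
probability at least $1-\delta$, entrywise,
\begin{equation}\label{eq:comparison}
 -H\nrm{(v-\T_\eta v)_+}-\varepsilon_v\le Q_t-q_v
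 \le H\nrm{(\T_\eta v-v)_+}+\varepsilon_v .
\end{equation}
\end{theorem}

Up to logarithms, \eqref{eq:main} is smaller than the scale in
\eqref{eq:scale} by the factor $\theta^{1/4}$. The quantities $\mumin$ and
$\hs$ enter only through the waiting time $T$. The proof is in
Appendix~\ref{app:main}.

\paragraph{Proof overview.}
We compare $Q_t$ with a table $q_v+Z_t+U_t$. The term $Z_t$ is the noise of a
run with targets frozen at $v$. The maximum of $q_v+Z_t$ over actions equals
$\T_\eta v+\xi_t$, where $\xi_t$ is centered on the visit clock. The corrector
$U_t$ is the response to $\xi_t$ at the shorter horizon $K=1/\theta$. The
contraction bound for this response has order $K\nu(v)$, which gives no gain.
We improve it to $\widetilde O(K^{3/4}\nu(v))$ and show that $U_t$ hardly
depends on the action. The comparison table then obeys \eqref{eq:update} with
an error $\widetilde O(K^{-1/4}\nu(v))$ in each target, besides the residual
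$\T_\eta v-v$.

\subsection{Continuous-time limits}\label{sec:limits}
Let $H\to\infty$, and assume $H^{-1/c_0}\le\eta\le H^{-c_0}$ for some fixed
$c_0\in(0,1)$. We write $Q/H\to u$ if there is a constant $c_1$ such that, for
every $\varepsilon>0$,
\[
 \sup_{t\ge H^{c_1}}
 \PP\Bigl(\max_{s,a}|Q_t(s,a)/H-u(s)|>\varepsilon\Bigr)\longrightarrow0,
\]
uniformly over initial states and tables.

For the diffusion model, fix a finite set of at least two actions, with
Lipschitz rewards $r_a:\mathbb T^D\to[0,1]$ and Lipschitz drifts
$\beta_a:\mathbb T^D\to\mathbb R^D$ on the unit torus. On the grid of mesh
$1/n$, take $R_t=r_{A_t}(S_t)$ and
\[
 H=Dn^2,\qquad
 P(s+e/n\mid s,a)=\frac1{2D}\Bigl(1+\frac{\beta_a(s)\cdot e}{n}\Bigr),
 \quad e\in\{\pm e_1,\ldots,\pm e_D\}.
\]
This is the usual Markov chain approximation \citep{kushner2001}, with time
step $1/H$ and unit discount rate.

\begin{theorem}[Controlled diffusions]\label{thm:diffusion}
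If $\eta H\to\kappa\in[0,\infty]$, then $Q/H\to u_\kappa$. For finite $\kappa$,
the function $u_\kappa$ is the unique $C^2$ solution of \eqref{eq:hjb}, and
$u_\infty\equiv\max_{s,a}r_a(s)$. If the optimal value $u_0$ is not constant,
then $u_\kappa>u_0$ everywhere for each $\kappa>0$.
\end{theorem}

\begin{example}[A control that does not exist]
Take two identical actions with reward $r$ and no drift. Since
$\E\max(N_1,N_2)=\pi^{-1/2}$, equation \eqref{eq:hjb} becomes
\[
 u=\tfrac12\Delta u+r+\sqrt{\kappa/(2\pi)}\,|\nabla u|.
\]
The agent has no influence on the Brownian motion. Yet Q-learning reports the
value of a controller that can steer it in any direction at speed
$\sqrt{\kappa/(2\pi)}$.
\end{example}

For the jump model, fix the states, the action sets, deterministic rewards,
and rates $\lambda_a(s,s')\ge0$. Set $P(s'\mid s,a)=\lambda_a(s,s')/H$ for
$s'\ne s$, and assume irreducibility as before. The hard instance in
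\citet[Lemma~6.2]{peng2026q} has this form.

\begin{theorem}[Controlled jump processes]\label{thm:jump}
If $\eta H\to\kappa\in(0,\infty)$, then $Q/H\to u$, the unique solution of
\begin{equation}\label{eq:jump}
 u(s)=\E\max_a\Bigl[r(s,a)+\sum_{s'\ne s}\Gamma_a(s,s')
                       \bigl(u(s')-u(s)\bigr)\Bigr].
\end{equation}
Here the variables $\Gamma_a(s,s')=\kappa\sum_ie^{-\tau_i}$ are independent,
and $(\tau_i)$ is a Poisson process on $(0,\infty)$ of rate
$\lambda_a(s,s')/\kappa$.
\end{theorem}

Each true rate is thus replaced by a random rate with the same mean, which the
controller sees before acting. Both limits are proved in
Appendix~\ref{app:limits}.

\section{Frozen Targets on the Visit Clock}\label{sec:frozen}
Throughout this section and the next, fix $v$ as in Theorem~\ref{thm:main} and
write
\[
 \nu=\nu(v),\qquad K=1/\theta,\qquad \alpha_s=\eta/|\mathcal A(s)|.
\]
Then $2\le K\le H$, $\eta K^2\le1$, and $\alpha_s\le1/4$. We may assume
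$\nu>0$, since otherwise all the noise processes below vanish.

Let $\omega_i(s)$ be the action, reward, and successor observed at the $i$th
visit to $s$. For fixed $s$, these triples are i.i.d.\ by the strong Markov
property. Extend the sequence to $i\le0$ using auxiliary independent copies.
For $i\ge0$, define
\[
 Z^{(i)}(s,a)=\sum_{j\ge0}\eta(1-\eta)^jY_j,
 \qquad
 \xi^{(i)}(s)=\max_a\bigl[q_v(s,a)+Z^{(i)}(s,a)\bigr]-\T_\eta v(s).
\]
Here $Y_0,Y_1,\ldots$ are the centered targets of the triples with action $a$
and index at most $i$, listed from the most recent. Conditioning on the
actions and comparing with \eqref{eq:operator} gives $\E\xi^{(i)}(s)=0$.

Let $n_t(s)$ count the visits to $s$ before time $t$. Put
$Z_t(s,a)=Z^{(n_t(s))}(s,a)$ and $\xi_t(s)=\xi^{(n_t(s))}(s)$. Then
\begin{equation}\label{eq:Z}
 (q_v+Z_{t+1})(X_t)=(1-\eta)(q_v+Z_t)(X_t)+\eta[R_t+\gamma v(S_{t+1})].
\end{equation}
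The fluctuation read on arrival at time $t\ge1$ is $\zeta_t=\xi_{t-1}(S_t)$,
and we set $\zeta_0=\xi_0(S_0)$. Let $\zeta^{(i)}(s)$ be its value at the $i$th
visit to $s$. It equals $\xi^{(i-2)}(s)$ if $i\ge2$ and $\omega_{i-1}(s)$ is a
self-transition. Otherwise it equals $\xi^{(i-1)}(s)$.

Split the positive visit indices of $s$ into consecutive blocks of length
$b_s=\lceil\sqrt K/\alpha_s\rceil$, so that
$\sqrt K\le\alpha_sb_s\le2\sqrt K$.

\begin{lemma}[Size and block sums]\label{lem:frozen}
Outside an event of probability $3d(T+1)e^{-L}$, the following bounds hold for
every state $s$. For $0\le i\le T$, both $\max_a|Z^{(i)}(s,a)|$ and
$|\xi^{(i)}(s)|$ are at most $12\nu L$. For $1\le i\le T$, with $i_0$ the first
index in the block of $i$,
\begin{equation}\label{eq:block}
 \Bigl|\alpha_s\sum_{j=i_0}^i\zeta^{(j)}(s)\Bigr|\le G:=C\nu L^2K^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
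Fix $s$, omit it from the notation, and put $\ell=\lceil4L/\alpha\rceil$.
Form $\widetilde Z^{(i)}(a)$ by keeping only the triples with indices in
$(i-\ell,i]$, and then clipping to $[-3\nu L,3\nu L]$.

If action $a$ occurs $k$ times in this window, the discarded terms total at
most $B_v(1-\eta)^k$ in absolute value. This bound has mean
$B_v(1-\alpha)^\ell\le B_ve^{-4L}$. Given the actions, the retained terms are
independent, centered, and bounded by $\eta B_v$, with total variance at most
$\eta\sigma_v^2$. By Bernstein's inequality, clipping occurs with probability
at most $2e^{-4L}$. It changes the sum by at most $B_v$. Since
$dB_v\le d\nu/\eta\le\nu e^L$,
\[
 \E\max_a|Z^{(i)}(a)-\widetilde Z^{(i)}(a)|\le3\nu e^{-3L}.
\]
By Markov's inequality, this maximum is at most $3\nu e^{-2L}$ for all
$0\le i\le T$, except with probability $(T+1)e^{-L}$. On that event
$\max_a|Z^{(i)}(a)|\le6\nu L$. Its expectation obeys the same bound, and
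$|\xi^{(i)}|$ is at most the sum of these two quantities.

Define $\widetilde\zeta^{(i)}$ by the formula for $\zeta^{(i)}$, with
$\widetilde Z$ in place of $Z$. It is bounded by $9\nu L$ and depends on at
most $\ell+1$ consecutive triples, ending with $\omega_{i-1}$. One visit
changes one entry of $Z$ by $\eta(Y-Z)$, so
$\E|\xi^{(i)}-\xi^{(i-1)}|\le2\eta\sigma_v$. Since $\xi^{(i-1)}$ is centered,
\[
 |\E\widetilde\zeta^{(i)}|\le2\eta\sigma_v+6\nu e^{-3L}.
\]

Split a sum of at most $b_s$ consecutive variables
$\widetilde\zeta^{(j)}-\E\widetilde\zeta^{(j)}$ into residue classes modulo
$\ell+1$. The terms within a class are independent. Hoeffding's lemma and
H\"older's inequality show that the whole sum is sub-Gaussian with parameter
$9\nu L\sqrt{(\ell+1)b_s}$. Outside a further event of probability $2e^{-L}$,
the left side of \eqref{eq:block} is therefore at most
\[
 9\nu L\alpha\sqrt{2(\ell+1)b_sL}
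 +\alpha b_s\bigl(2\eta\sigma_v+9\nu e^{-2L}\bigr).
\]
This is at most $G$, because $\alpha(\ell+1)\le5L$,
$\sqrt K\eta\sigma_v\le\nu$, and $K\le e^L$. A union bound over $i$ and $s$
finishes the proof.
\end{proof}

\section{Averaging Along the Trajectory}\label{sec:averaging}
\subsection{A deterministic inequality}
A temporal-difference recursion with horizon $K$ can amplify bounded rewards by
a factor $K$. The next lemma shows that rewards which telescope along the path
are amplified by only $\sqrt K$, up to a logarithm. The path is arbitrary.

\begin{lemma}[Telescoping rewards]\label{lem:path}
Let $s_0,\ldots,s_T$ be any sequence of states, let $K\ge1$, and let
$0<\alpha_s\le1/2$. Suppose that $E_0=0$ and that, with $z_t=E_t(s_t)$,
\begin{equation}\label{eq:path}
 E_{t+1}(s_t)=E_t(s_t)+\alpha_{s_t}
 \bigl[z_{t+1}-z_t-z_t/K+\phi_{t+1}-\phi_t+\epsilon_t\bigr]
 \qquad(t<T),
\end{equation}
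where $|\phi_t|\le F$, $F>0$, and $|\epsilon_t|\le\epsilon$. Then
\[
 \max_{t\le T}\nrm{E_t}\le K\epsilon
   +6F\sqrt K\log\Bigl(3T+3\sum_s\alpha_s^{-1}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\tau=1/(4F\sqrt K)$ and $z_*=K(\epsilon+8\tau F^2)=K\epsilon+2F\sqrt K$.
Consider the two potentials
\[
 \Psi_t=\sum_s\alpha_s^{-1}e^{\tau E_t(s)},\qquad
 \psi_t=e^{\tau(z_t+\phi_t)}.
\]
For fixed $t$, write $w=\sqrt{\psi_{t+1}/\psi_t}$,
$k=e^{\tau(\epsilon_t-z_t/K)/2}$, and $f=e^{\tau\phi_t}$. For every real $x$,
the ratio $(e^{\alpha x}-1)/\alpha$ is nondecreasing in $\alpha>0$. Comparing
with $\alpha=1/2$ gives $\Psi_{t+1}-\Psi_t\le2e^{\tau z_t}(kw-1)$. Also
$\psi_{t+1}-\psi_t=e^{\tau z_t}f(w^2-1)$. Subtracting and maximizing over $w$,
\begin{equation}\label{eq:potential}
 (\Psi_{t+1}-\psi_{t+1})-(\Psi_t-\psi_t)
 \le e^{\tau z_t}\bigl(k^2/f+f-2\bigr).
\end{equation}

Since $\tau F\le1/4$, we have $|f-1|\le2\tau F\le1/2$. If $z_t\ge z_*$, then
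\[
 k^2\le e^{-8\tau^2F^2}\le1-4\tau^2F^2\le1-(f-1)^2=f(2-f),
\]
so the right side of \eqref{eq:potential} is nonpositive. If $z_t<z_*$, it is
at most $2e^{\tau[(1-1/K)z_*+\epsilon]}\le2e^{\tau z_*}$.

Finally, $\psi_t\le\frac12e^{1/4}\Psi_t\le\frac23\Psi_t$. Summing
\eqref{eq:potential} gives $\Psi_t/3\le\Psi_0+2Te^{\tau z_*}$, and therefore
\[
 e^{\tau E_t(s)}\le\Psi_t/2\le3(\Psi_0+T)e^{\tau z_*}.
\]
Taking logarithms bounds $E_t$ from above as claimed. The same argument applies
to $-E_t$.
\end{proof}

\subsection{A corrector with a short horizon}
Starting from zero, define a function $\chi_t$ on states and a table $U_t$ on
state--action pairs by
\begin{equation}\label{eq:corrector}
\begin{gathered}
 y_t=(\chi_t+\xi_t)(S_{t+1})-\chi_t(S_t)/K,\\
 \chi_{t+1}(S_t)=(1-\alpha_{S_t})\chi_t(S_t)+\alpha_{S_t}y_t,
 \qquad
 U_{t+1}(X_t)=(1-\eta)U_t(X_t)+\eta y_t .
\end{gathered}
\end{equation}
Both average the same input. The first uses every visit to a state, and the
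second separates the visits by action.

\begin{lemma}[Size of the corrector]\label{lem:corrector}
On the event where the bounds of Lemma~\ref{lem:frozen} hold, for all $t\le T$,
\[
 \max\{\nrm{\chi_t},\nrm{\xi_t},\nrm{Z_t}\}\le\Lambda:=C\nu L^3K^{3/4}.
\]
\end{lemma}

\begin{proof}
Only $\chi_t$ needs attention. Since $\alpha_s(1+1/K)\le1$, induction gives the
crude bound $\nrm{\chi_t}\le12K\nu L$. Using $\eta K^2\le1$, we obtain
\begin{equation}\label{eq:increment}
 \nrm{\chi_{t+1}-\chi_t}\le48\eta K\nu L\le48\nu L/K .
\end{equation}

Pad the list $\zeta^{(1)}(s),\ldots,\zeta^{(T)}(s)$ with zeros to complete its
last block. Let $\bar\zeta^{(i)}(s)$ be the average over the block of $i$, and
let $\bar\zeta_t$ be its value for the visit made at time $t<T$. Set
\[
 g_t(s)=\alpha_s\sum_{i=1}^{n_t(s)}
        \bigl(\zeta^{(i)}(s)-\bar\zeta^{(i)}(s)\bigr).
\]
Complete blocks contribute zero to this sum. Thus \eqref{eq:block} gives
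$|\bar\zeta_t|\le G/\sqrt K$ and $\nrm{g_t}\le2G$.

At the state $S_t$, the increments of $\chi_t$ and $g_t$, divided by
$\alpha_{S_t}$, are respectively
\[
 \chi_t(S_{t+1})+\zeta_{t+1}-(1+1/K)\chi_t(S_t)
 \qquad\text{and}\qquad \zeta_t-\bar\zeta_t.
\]
Hence $E_t=\chi_t-g_t$ satisfies \eqref{eq:path} with
\[
 \phi_t=g_t(S_t)+\zeta_t,\qquad
 \epsilon_t=\bar\zeta_t-g_t(S_t)/K+(\chi_t-\chi_{t+1})(S_{t+1}).
\]
By \eqref{eq:increment}, we may take $F=CG$ and $\epsilon=CG/\sqrt K$. The
block averages depend on future observations, which is harmless because
Lemma~\ref{lem:path} is deterministic. As $\sum_s\alpha_s^{-1}=d/\eta$, that
lemma gives $\nrm{\chi_t}\le2G+CG\sqrt K\,L\le\Lambda$.
\end{proof}

\subsection{The corrector is common to all actions}

\begin{lemma}\label{lem:actions}
Outside an additional event of probability $2dTe^{-L}$,
\[
 |U_t(s,a)-\chi_t(s)|\le C\Lambda L/K
 \qquad\text{for all }(s,a)\text{ and }t\le T.
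\]
\end{lemma}

\begin{proof}
Fix $(s,a)$ and put $W_t=U_t(s,a)-\chi_t(s)$. At each visit to $s$,
\[
 W_{t+1}=(1-\alpha_s)W_t+M_t,\qquad
 M_t=(\eta\mathbf1_{\{A_t=a\}}-\alpha_s)\bigl(y_t-U_t(s,a)\bigr).
\]
Let $\mathcal F_t$ be generated by the auxiliary triples and the history
through $S_t$, before $A_t$ is drawn. Let $I_t$ be the
$\mathcal F_t$-measurable indicator that
$\nrm{\chi_j},\nrm{\xi_j}\le\Lambda$ for all $j\le t$. When $I_t=1$, both
$|y_t|$ and $\nrm{U_t}$ are at most $3\Lambda$.

Under uniform behavior, the first factor of $M_t$ has conditional mean zero and
variance at most $\eta\alpha_s$. Let $\bar P(\cdot\mid s)$ be the average of
the transition laws at $s$. Then
\[
 \E[M_t\mid\mathcal F_t]=\alpha_s\sum_{s'}
 \bigl(P(s'\mid s,a)-\bar P(s'\mid s)\bigr)(\chi_t+\xi_t)(s').
\]
Consequently
\[
 |\E[I_tM_t\mid\mathcal F_t]|\le2\alpha_s\rho\Lambda,\qquad
 \E[I_tM_t^2\mid\mathcal F_t]\le36\eta\alpha_s\Lambda^2,\qquad
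 |I_tM_t|\le6\eta\Lambda .
\]
Let $t_1<t_2<\cdots$ be the visit times of $s$, and fix $k\le T$. Freedman's
inequality for the filtration $(\mathcal F_{t_j})$ shows that, except with
probability $2e^{-L}$,
\[
 \Bigl|\sum_{j=1}^k(1-\alpha_s)^{k-j}I_{t_j}M_{t_j}\Bigr|
 \le2\rho\Lambda+C\Lambda\bigl(\sqrt{\eta L}+\eta L\bigr)\le C\Lambda L/K.
\]
Take a union bound over $k$ and $(s,a)$. On the event of
Lemma~\ref{lem:corrector}, all indicators up to time $T$ equal one. The sum
with $k=n_t(s)$ is then $W_t$.
\end{proof}

\section{Sharpness and the Scope of the Equation}\label{sec:scope}
\subsection{An exact constant}
The order $\sqrt{\eta H^3}$ of the envelope bound is attained by an error that
is deterministic to leading order.

\begin{proposition}\label{prop:constant}
Take states $\{0,1\}$, reward $s$ at state $s$, and two identical actions that
switch the state with probability $1/H$. Let $H\to\infty$ and $\eta H\to0$, with
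$\eta$ in the range of Section~\ref{sec:limits}. There is a constant $c_1$ such
that, for any deterministic times $t\ge H^{c_1}$ and every pair $x$,
\[
 \frac{Q_t(x)-Q^*(x)}{\sqrt{\eta H^3}}\longrightarrow\frac1{3\sqrt{2\pi}}
 \qquad\text{in probability}.
\]
\end{proposition}

\begin{proof}
The value gap is $J=V^*(1)-V^*(0)=H/(1+2\gamma)$. Let $w_1,w_2$ be independent
copies of $\sum_j\eta(1-\eta)^j\iota_j$, where the $\iota_j$ are independent
Bernoulli$(1/H)$ variables. At both states and for every constant $z$,
\[
 \T_\eta(V^*+z)=V^*+\gamma z+b,\qquad b=\tfrac12\gamma J\,\E|w_1-w_2|.
\]
Hence $Q_\eta=Q^*+\gamma Hb$. The variance of $w_1-w_2$ is asymptotic to
$\eta/H$, and its summands are bounded by $\eta=o(\sqrt{\eta/H})$. The central
limit theorem and uniform integrability give
$b\sim\sqrt{\eta H}/(3\sqrt{2\pi})$.

Here $\rho=0$, $\mumin=1/4$, $\hs=O(H)$, and $\nu(V_\eta)=O(\sqrt{\eta H})$.
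Take $\delta=1/H$ and $T=\lceil H^{c_1}\rceil$ with $c_1$ large. The right side
of \eqref{eq:main} is then $o(\sqrt{\eta H^3})$.
\end{proof}

\subsection{Both structural assumptions are needed}

\begin{proposition}\label{prop:needed}
Let $\eta=H^{-4}$. In each of the following cases there is a fixed MDP with
$\nu(V_\eta)\le\sqrt\eta$ for which a stationary Q-table satisfies
$(\E\nrm{Q-Q_\eta}^2)^{1/2}\ge cH\sqrt\eta$ for all large $H$:
\textup{(i)} uniform behavior and $\rho=2$;
\textup{(ii)} nonuniform behavior and $\rho=0$.
\end{proposition}

If \eqref{eq:main} held without the term $\rho$, or for general behavior, then
$\delta=H^{-6}$ would make this quantity $o(H\sqrt\eta)$.

\begin{proof}
In both examples, the table at successive visits to the decision state is a
Feller chain on a compact set. Take a two-sided stationary version. A noisy
reward below is $1/2+\omega$, with $\omega$ uniform on $\{\pm1/2\}$.

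(i) From a state $o$, action $i\in\{1,2\}$ leads to $s_i$ with reward zero.
The only action at $s_i$ returns to $o$ with a noisy reward. The targets at $o$
are deterministic, so $Q_\eta=Q^*$. Let $a_i,b_i$ be the errors at $(o,i)$ and
$s_i$, with averages $\bar a,\bar b$. Put $A=a_1-a_2$, $B=b_1-b_2$, and
$e=\nrm{Q-Q^*}$. We may assume $\|e\|_{L^2}\le H\sqrt\eta=1/H$, since otherwise
the claim holds.

A round with action $i$ sets $a_i'=a_i+\eta(\gamma b_i-a_i)$ and then
$b_i'=b_i+\eta(\omega+\gamma\max_ja_j'-b_i)$. Stationarity gives
$\E\bar a=\gamma\E\bar b$ and $\E\bar b=\gamma(\E\bar a+\E|A|/2)$. Thus
$\E\bar a=\gamma^2\E|A|/(2(1-\gamma^2))$.

Let $\varsigma=1$ for action $1$ and $\varsigma=-1$ for action $2$. Then
\[
 A'=(1-\tfrac\eta2)A+\tfrac{\eta\gamma}2B+\eta m,\qquad
 B'=(1-\tfrac\eta2)B+\eta\varsigma\omega+\eta m'+O(\eta^2e),
\]
where $m=\varsigma(\gamma\bar b-\bar a)$ and
$m'=\varsigma(\gamma\max_ja_j-\bar b)$ are martingale differences bounded by
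$2e$. Unrolling these recursions, and using orthogonality,
\[
 \Bigl\|A_0-\frac{\gamma\eta^2}2\sum_{j\ge0}(j+1)(1-\eta/2)^j
 (\varsigma\omega)_{-j-2}\Bigr\|_{L^2}\le C\sqrt\eta/H.
\]
The subtracted term is a weighted sum of independent signs with variance of
order $\eta$. Khintchine's inequality gives $\E|A|\ge c\sqrt\eta$, so
$\E\bar a\ge cH\sqrt\eta$.

(ii) Take one state. Action $1$ has a noisy reward and is chosen with
probability $p=1/10$. Action $2$ has reward $1/2$. By the central limit
theorem, $Q_\eta-Q^*\sim H\sqrt{\eta/(16\pi)}$ in both entries. Suppose that
$\nrm{Q-Q_\eta}=o(H\sqrt\eta)$ in $L^2$ along a subsequence. Let $a_i$ be the
entries of $Q-Q^*$, and put $M=\max_ia_i$ and $A=a_1-a_2$. Then
$\|a_i\|_{L^2}=O(1/H)$, and $M$ has mean $(1+o(1))H\sqrt{\eta/(16\pi)}$ and
standard deviation $o(H\sqrt\eta)$.

When updated, $a_1$ changes by $\eta(\omega+A_--M/H)$ and $a_2$ changes by
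$\eta(A_+-M/H)$. Stationarity of the means gives $\E A_+=\E A_-=\E M/H$, so
$\E A=0$. Stationarity of $\E A^2$ gives
\[
 p\,\E A_-^2+(1-p)\E A_+^2
 =(1-2p)\frac{\operatorname{Cov}(A,M)}H+\eta\Bigl(\frac p8+o(1)\Bigr).
\]
The covariance term is $o(\sqrt\eta)\|A\|_{L^2}$. It follows first that
$\|A\|_{L^2}=O(\sqrt\eta)$, and then that $\E A_+^2\le(1+o(1))\eta/72$. This
contradicts $(\E A_+)^2\sim\eta/(16\pi)$.
\end{proof}

\section{Discussion}
Under the assumptions of Theorem~\ref{thm:main}, the overestimation of
constant-step Q-learning is the value of seeing sample outcomes in advance.
In continuous time, this information has a nontrivial value when the step size
is proportional to the time step.

We do not claim that the exponent $1/4$ or the logarithms are optimal. The
waiting time \eqref{eq:samples} allows any initialization, but it multiplies
$\hs$ by $H$, which the transient of \citet{peng2026q} does not.
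Proposition~\ref{prop:needed} shows that noise inherited from different
successors, and unequal action frequencies, each change the answer at leading
order. We have not identified the equation in those settings.

{\small
\begin{thebibliography}{99}
\bibitem[Baird(1994)]{baird1994}
L.~C. Baird. Reinforcement learning in continuous time: Advantage updating.
In \emph{IEEE International Conference on Neural Networks}, 1994.

\bibitem[Evans(1992)]{evans1992}
L.~C. Evans. Periodic homogenisation of certain fully nonlinear partial
differential equations. \emph{Proc. Roy. Soc. Edinburgh Sect. A},
120:245--265, 1992.

\bibitem[Kushner and Dupuis(2001)]{kushner2001}
H.~J. Kushner and P.~Dupuis. \emph{Numerical Methods for Stochastic Control
Problems in Continuous Time}. Springer, second edition, 2001.

\bibitem[Li et~al.(2024)]{li2024q}
G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi. Is Q-learning minimax optimal?
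A tight sample complexity analysis. \emph{Operations Research},
72(1):222--236, 2024.

\bibitem[Merlis(2024)]{merlis2024}
N.~Merlis. Reinforcement learning with lookahead information.
In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem[Peng(2026)]{peng2026q}
Y.~Peng. Hitting-time bounds for asynchronous Q-learning.
arXiv:2610.13901, 2026.

\bibitem[Ren et~al.(2021)]{ren2021}
Z.~Ren, G.~Zhu, H.~Hu, B.~Han, J.~Chen, and C.~Zhang. On the estimation bias
in double Q-learning. In \emph{Advances in Neural Information Processing
Systems}, 2021.

\bibitem[Tallec et~al.(2019)]{tallec2019}
C.~Tallec, L.~Blier, and Y.~Ollivier. Making deep Q-learning methods robust to
time discretization. In \emph{International Conference on Machine Learning},
2019.

\bibitem[Thrun and Schwartz(1993)]{thrun1993}
S.~Thrun and A.~Schwartz. Issues in using function approximation for
reinforcement learning. In \emph{Connectionist Models Summer School}, 1993.

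\bibitem[van Hasselt(2010)]{hasselt2010}
H.~van Hasselt. Double Q-learning. In \emph{Advances in Neural Information
Processing Systems}, 2010.

\bibitem[Wainwright(2019)]{wainwright2019}
M.~J. Wainwright. Stochastic approximation with cone-contractive operators:
Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

\bibitem[Zhang and Xie(2024)]{zhang2024q}
Y.~Zhang and Q.~Xie. Constant stepsize Q-learning: Distributional convergence,
bias and extrapolation. arXiv:2401.13884, 2024.

\bibitem[Zhang and Xie(2026)]{zhang2026}
Y.~Zhang and Q.~Xie. Steady-state convergence of stochastic approximation.
arXiv:2609.14922, 2026.

\bibitem[Zhang et~al.(2024)]{zhang2024prelimit}
Y.~Zhang, D.~Huo, Y.~Chen, and Q.~Xie. Prelimit coupling and steady-state
convergence of constant-stepsize nonsmooth contractive SA.
In \emph{ACM SIGMETRICS}, 2024.
\end{thebibliography}}

\appendix

\section{Proof of the Last-Iterate Theorem}\label{app:main}
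We use the following part of \citet[Lemma~A.1]{peng2026q}. Let $\mu$ be the
stationary law of $(X_t)$. For every initial distribution and every $n\ge1$,
\begin{equation}\label{eq:occupancy}
 \PP\Bigl(\exists x:\ \sum_{t<n}\mathbf1_{\{X_t=x\}}<n\mu(x)/2\Bigr)
 \le4d\exp\Bigl(-\frac n{96(1+\hs)}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The choice $v=V_\eta$ turns \eqref{eq:comparison} into \eqref{eq:main}. The
initial state and table are arbitrary, so conditioning at time $t-T$ reduces
the claim to $t=T$. Work on the event where the conclusions of
Lemmas~\ref{lem:corrector} and~\ref{lem:actions} hold.

\emph{An approximate solution.}
Put $\widehat Q_t=q_v+Z_t+U_t$. By \eqref{eq:Z} and \eqref{eq:corrector}, this
table is updated at $X_t$ with step $\eta$ toward the target
$R_t+\gamma v(S_{t+1})+y_t$. Lemma~\ref{lem:actions} and the definition of
$\xi_t$ give
\[
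 \Bigl|\max_a\widehat Q_t(s,a)-(\T_\eta v+\xi_t+\chi_t)(s)\Bigr|
 \le C\Lambda L/K.
\]
Since $K\le H$, we also have
$|y_t-\gamma(\xi_t+\chi_t)(S_{t+1})|\le3\Lambda/K$. The target of
$\widehat Q_t$ therefore differs by at most $\varepsilon_0=C\Lambda L/K$ from
\[
 R_t+\gamma\max_a\widehat Q_t(S_{t+1},a)-\gamma(\T_\eta v-v)(S_{t+1}).
\]

\emph{Comparison.}
Let $\varepsilon_+=\nrm{(\T_\eta v-v)_+}+\varepsilon_0$ and
$D_t=(Q_t-\widehat Q_t-H\varepsilon_+)_+$. Subtracting the two updates and
using $1+\gamma H=H$ yields
\[
 D_{t+1}(X_t)\le(1-\eta)D_t(X_t)+\eta\gamma\nrm{D_t}.
\]
Thus $\nrm{D_t}$ is nonincreasing. Over an interval in which every pair is
updated at least $1/\eta$ times, it is multiplied by at most
$\gamma+(1-\gamma)/e\le1-1/(2H)$. Initially $\nrm{D_0}\le H$, because each
entry of $\widehat Q_0$ is an average of targets in $[0,H]$.

Divide time into intervals of length
$\lceil2/(\eta\mumin)+96(1+\hs)L\rceil$. By \eqref{eq:samples}, at least $2HL$
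of them are completed by time $T$. By \eqref{eq:occupancy}, each has the
required visits, outside an event of probability $4dTe^{-L}$. Hence
$\nrm{D_T}\le He^{-L}\le1/T$.

Finally, $\nrm{\widehat Q_T-q_v}\le4\Lambda\le4H\Lambda/K$, and
$H\Lambda L/K=CH\nu\theta^{1/4}L^4$. This proves the upper inequality in
\eqref{eq:comparison}. Exchanging $Q_t$ and $\widehat Q_t$, with
$(v-\T_\eta v)_+$ as the residual, proves the lower inequality on the same
event. The total failure probability is at most $9d(T+1)e^{-L}\le\delta$.
\end{proof}

\section{Proofs of the Continuous-Time Limits}\label{app:limits}
We first check that $1/\mumin$ and $\hs$ are polynomially bounded in $H$. Let
$\mathfrak h$ be the largest forward mean hitting time. Kac's formula gives
$1/\mumin\le1+\mathfrak h$. The reversal identity in
\citet[Appendix~A]{peng2026q}, applied to the reverse chain, gives
$\hs\le2\mathfrak h$. In the jump model, $\mathfrak h=O(H)$.

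In the diffusion model, let $\PP$ and $\PP_0$ be the laws of $Dn^2$ steps of
the state chain and of simple random walk, from the same site. Pairing the
directions $e$ and $-e$ at each step gives
$\E_0[d\PP_0/d\PP]\le(1+Cn^{-2})^{Dn^2}\le C$. By the local central limit
theorem, a given site is hit with $\PP_0$-probability at least $cn^{-D}$. By
Cauchy--Schwarz, it is hit with $\PP$-probability at least $cn^{-2D}$. Hence
$\mathfrak h=O(n^{2D+2})$.

In both models $\rho=O(H^{-1/2})$. Theorem~\ref{thm:main} therefore applies
with $\delta=1/H$ and $T=\lceil H^{c_1}\rceil$ for large $c_1$, and
$\theta^{1/4}L^4\to0$. Consequently,
\begin{equation}\label{eq:small}
 \nu(v)=O(1)\quad\Longrightarrow\quad\varepsilon_v=o(H).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:diffusion}]
\emph{The limit equation.}
For finite $\kappa$, write \eqref{eq:hjb} as
$u-\frac12\Delta u=\mathcal H_\kappa(s,\nabla u)$. The function
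$\mathcal H_\kappa(s,p)$ is locally Lipschitz, is uniformly Lipschitz in $p$,
and satisfies $0\le\mathcal H_\kappa(s,0)\le1$. By elliptic regularity, the map
$\Phi(w)=(1-\frac12\Delta)^{-1}\mathcal H_\kappa(\cdot,\nabla w)$ is continuous
and compact on $C^{1,1/2}(\mathbb T^D)$, with values in $C^{2,1/2}$.

If $u=z\Phi(u)$ for some $z\in[0,1]$, the maximum principle gives $0\le u\le1$.
The equation then gives $\nrm{\Delta u}\le C(1+\nrm{\nabla u})$, and
interpolation bounds $u$ in $C^{1,1/2}$. Schaefer's theorem yields a solution
$u_\kappa$. It is unique by the maximum principle.

For $0<\kappa<\infty$, we have $\mathcal H_\kappa\ge\mathcal H_0$, strictly
when $p\ne0$. The difference $w=u_\kappa-u_0$ satisfies
\[
 w-\tfrac12\Delta w-b\cdot\nabla w
 =(\mathcal H_\kappa-\mathcal H_0)(s,\nabla u_0)
\]
for a bounded vector field $b$. If $u_0$ is not constant, the right side is
nonnegative and not identically zero, so $w>0$ by the strong maximum principle.
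The maximum principle also gives $u_\kappa\le u_\infty$, which covers
$\kappa=\infty$.

\emph{Consistency.}
Fix $\varphi\in C^2(\mathbb T^D)$ and a constant $z$. Let $h_n\ge0$ be bounded
with $h_n^2\eta H\to k<\infty$, and suppose that $f_n=z+h_n\varphi$ takes values
in $[0,1]$. Put $v=Hf_n$. Taylor expansion gives, uniformly on the grid,
\[
 q_v(\cdot,a)-v=r_a+\beta_a\cdot\nabla f_n+\tfrac12\Delta f_n-f_n+o(1).
\]
The centered target has variance $Hh_n^2(|\nabla\varphi|^2+o(1))$ and is
bounded by $Ch_n\sqrt H$. Thus $\nu(v)=O(1)$.

Since $\sum_j\eta^2(1-\eta)^{2j}=\eta/(2-\eta)$, each centered sum in
\eqref{eq:operator} has variance $\frac k2|\nabla\varphi|^2+o(1)$. Its terms
are bounded by $C\sqrt\eta$. By the $L^1$ Berry--Esseen inequality, it can be
coupled to a Gaussian of the same variance with mean absolute error
$O(\sqrt\eta)$. The sums are independent across actions, so, uniformly,
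\begin{equation}\label{eq:consistency}
 \T_\eta v-v=\tfrac12\Delta f_n-f_n+\E\max_a\Bigl[r_a+\beta_a\cdot\nabla f_n
       +\sqrt{k/2}\,|\nabla\varphi|N_a\Bigr]+o(1).
\end{equation}

\emph{Finite $\kappa$.}
Take $z=0$, $h_n=1$, and $\varphi=u_\kappa$. The right side of
\eqref{eq:consistency} is $o(1)$, and $q_v(\cdot,a)=Hu_\kappa+O(1)$. Now
\eqref{eq:comparison} and \eqref{eq:small} give $Q/H\to u_\kappa$.

\emph{Infinite $\kappa$.}
The constant $v=Hu_\infty$ satisfies $\nu(v)=0$, $\T_\eta v\le v$, and
$q_v\le Hu_\infty$. Hence \eqref{eq:comparison} gives the upper bound. The
lower bound is trivial if $u_\infty=0$, so let $0<\varepsilon<u_\infty$.

Choose a product $O$ of open arcs on which
$\max_ar_a\ge u_\infty-\varepsilon$. For each coordinate, choose a smooth
nonpositive function on the circle whose critical points all lie in the
corresponding arc. Their sum $\varphi$ has $|\nabla\varphi|$ bounded away from
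zero outside $O$. For a constant $J>0$, take $z=u_\infty-\varepsilon$ and
$h_n=J/\sqrt{\eta H}\to0$. Then \eqref{eq:consistency} becomes
\[
 \T_\eta v-v=\E\max_a\Bigl[r_a+\frac J{\sqrt2}|\nabla\varphi|N_a\Bigr]
             -(u_\infty-\varepsilon)+o(1).
\]
On $O$, the expectation is at least $u_\infty-\varepsilon$ by Jensen's
inequality. Outside $O$, it exceeds one when $J$ is large, because
$\E\max_aN_a>0$. Thus $\nrm{(v-\T_\eta v)_+}=o(1)$. By \eqref{eq:comparison}
and \eqref{eq:small}, $Q_t/H\ge u_\infty-\varepsilon-o(1)$ with probability at
least $1-1/H$. Since $\varepsilon$ was arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
In the notation of \eqref{eq:operator}, put
$\Gamma_a^H(s,s')=\eta H\sum_j(1-\eta)^j\mathbf1_{\{S_j^a=s'\}}$. The function
$u^H=V_\eta/H\in[0,1]^{\mathcal S}$ satisfies exactly
\[
 u^H(s)=\E\max_a\Bigl[r(s,a)+\gamma\sum_{s'\ne s}\Gamma_a^H(s,s')
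                   \bigl(u^H(s')-u^H(s)\bigr)\Bigr].
\]
By the law of rare events, the point sets $\{\eta j:S_j^a=s'\}$, indexed by $a$
and $s'\ne s$, converge jointly to independent Poisson processes of rates
$\lambda_a(s,s')/\kappa$. Points beyond $M$ contribute $O(e^{-M})$ to the mean
of $\Gamma_a^H(s,s')$, and these variables have bounded second moments. Hence
$\Gamma^H$ converges in law to $\Gamma$ and is uniformly integrable. Every
limit point of $u^H$ therefore solves \eqref{eq:jump}.

Let $u,u'$ be two solutions, and let $s$ maximize $u-u'$. Then
$u(s')-u(s)\le u'(s')-u'(s)$ for all $s'$, so \eqref{eq:jump} gives
$u(s)\le u'(s)$. By symmetry, the solution is unique, and $u^H$ converges to
it. Finally, $\sigma_{V_\eta}=O(\sqrt H)$ and $B_{V_\eta}\le H$, so
$\nu(V_\eta)=O(1)$. As $Q_\eta(s,a)=Hu^H(s)+O(1)$, the theorem follows from
\eqref{eq:main} and \eqref{eq:small}.
\end{proof}

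\end{document}
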